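\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Identifying Infection Sources in Hyperbolic Networks:\\ A Necessary and Sufficient Gromov Matrix Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infection starts at an unknown node and time, crosses edges with independent random delays, and leaves timestamps at a set of observers. On a network with cycles, the source is usually estimated by replacing the network with a spanning tree and fitting a Gaussian model whose covariance is the Gromov matrix of that tree. We prove that on Gromov hyperbolic networks of bounded degree this heuristic, applied to the right tree, determines which sources can be told apart. For any observer set and any two candidates, we compute a number $I$ from the Gromov matrix of one spanning tree. A linear statistic of the timestamps separates the candidates with error tending to zero as $I\to\infty$. If $I$ stays bounded and at most one observer lies on the chosen geodesic between the candidates, then no test does so, including the exact likelihood ratio test. Both bounds are uniform in the size of the network and in the number and placement of the observers. The criterion fails on every bounded degree family that is not hyperbolic. We also obtain a polynomial time ranking that places the source in a vanishing fraction of the candidates whenever any method can.
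\end{abstract}

\section{Introduction}

When a rumor, a piece of malware or a disease has spread through a network, the evidence about its origin often consists of the times at which it reached some monitored nodes. On a tree, each of these timestamps is a sum of edge delays. On a network with cycles it is a minimum over many overlapping paths, and the likelihood has no usable closed form. Practical estimators therefore pretend that the network is a tree. In this paper, we ask when the timestamps identify the source at all, and whether a method based on a tree can succeed in all such cases.

\subsection{Related Works}

Shah and Zaman \cite{SZ} studied source estimation from a snapshot of the infected set. Pinto, Thiran and Vetterli \cite{PTV} introduced the timestamp model, solved it on trees with Gaussian delays, and treated other graphs through a breadth-first search (BFS) tree. Tang, Ji and Tay \cite{TJT} allowed unknown diffusion parameters and observed that the covariance of the timestamps on a tree is proportional to its matrix of Gromov products. For general graphs they proposed to optimize over convex combinations of such Gromov matrices; see also \cite{JTT}. On graphs with cycles these methods are heuristics supported by experiments.

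With deterministic delays, identifiability is a question about graph distances and leads to variants of the metric dimension \cite{ZGS,SCT,OT}. With random delays, Lecomte, \'Odor and Thiran \cite{LOT} determined the number of observers needed on a path, and \cite{Liu} bounds the error of an estimator on paths and regular trees. We know of no earlier necessary and sufficient condition that covers random delays, general observer sets and networks with cycles.

The Gromov products used in \cite{TJT} also define hyperbolic graphs. These include trees, chordal graphs and tilings of hyperbolic space, and many real networks have small hyperbolicity constants \cite{AD}. First passage percolation on hyperbolic graphs was studied by Benjamini and Tessera \cite{BT} and by Basu and Mj \cite{BM}, who proved coalescence of fastest paths and linear growth of the variance. Section~\ref{sec:paths} develops uniform versions of their geometric arguments, using regeneration events in the style of Ahlberg \cite{Ahl}. We also borrow the weighting of observations by electrical currents from \cite{EKPS}, and the principle that square summable shifts of independent variables cannot be detected reliably from \cite{Shepp,Cha}.

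\subsection{Our Contributions}

Given candidates $s$ and $s'$, we take a geodesic between them and grow a BFS forest from the whole geodesic. Let $I$ be the normalized squared Mahalanobis distance between the two candidates in the Gaussian model on this spanning tree. Let $\Err$ be the smallest sum of the two error probabilities of any test in the \emph{true} model on the whole network. For hyperbolic networks of bounded degree, with at most one observer on the geodesic, we prove that
\[
\Err\to0\quad\text{if and only if}\quad I\to\infty .
\]
The linear statistic of the tree model achieves this (Theorem~\ref{thm:upper}). The harder direction (Theorem~\ref{thm:lower}) says that no nonlinear feature of the timestamps can succeed where that statistic fails, however many observers there are. We prove it by changing the delays, at bounded cost in likelihood, so that the source moves while all observed time differences stay exactly the same. Theorem~\ref{thm:nec} shows that hyperbolicity is necessary for the equivalence.

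We treat a single source. Unlike \cite{TJT}, our test uses the delay distribution, but only to set one threshold. The impossibility result holds even if the distribution is known.

Section~\ref{sec:form} defines the model and the criterion, and Section~\ref{sec:paths} studies fastest paths. Section~\ref{sec:test} proves the three theorems. Section~\ref{sec:est} applies them to estimation, and Section~\ref{sec:conc} concludes.

\emph{Notations:} We write $d$ for graph distance and $B(z,k)$ for the closed ball of radius $k$ about $z$. A geodesic is a shortest path for $d$, and $[a,b]$ denotes one from $a$ to $b$. The Gromov product is $(a,b)_z=\frac12(d(a,z)+d(b,z)-d(a,b))$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Positive constants $c,C$ may change from line to line and depend only on the quantities $\Delta,\delta,p$ introduced next.

\section{Problem Formulation}\label{sec:form}

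The network $G$ is a finite connected simple graph with degrees at most $\Delta$. Except in Section~\ref{sec:nec}, it is $\delta$-hyperbolic:
\[
(a,b)_z\ge\min\{(a,y)_z,(y,b)_z\}-\delta\qquad\text{for all nodes }a,b,y,z.
\]
The edge delays $\tau_e$ are positive and independent, with a common log-concave density $p$ that is positive on $(0,\infty)$. Truncated Gaussian and exponential delays are examples. Such a density is bounded, is continuous on $(0,\infty)$, and has an exponential moment. It satisfies a Poincar\'e inequality \cite{Bob}, so by tensorization $\Var f\le C\,\E|\nabla f|^2$ for locally Lipschitz functions $f$ of the delays.

We give the two directions of each edge independent delays. This does not change the law of the infection times from a single source, since only the direction leaving the endpoint infected first matters. The weight of a directed path is the sum of its delays. Let $T(a,b)$ be the least weight of a path from $a$ to $b$, and call a minimizer a \emph{fastest path}. The mean $m(a,b)=\E T(a,b)$ is symmetric and satisfies the triangle inequality.

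A source $s$ starts at an unknown time $t_0$. Each node $v$ in a nonempty observer set $\calV$ has the timestamp $t_v=t_0+T(s,v)$. As $t_0$ is unknown, the data are the differences $t_u-t_v$, whose joint law we denote by $P_s$. For $s\ne s'$, let
\[
\Err(s,s')=\inf_{\calA}\,\{P_s(\calA^c)+P_{s'}(\calA)\}.
\]

\subsection{A Gromov Matrix Criterion}

Choose a geodesic $s=g_0,\dots,g_D=s'$ and call it the \emph{spine}. The \emph{depth} $|y|$ of a node is its distance to the spine. Attach each node off the spine to a neighbor of smaller depth. This gives a spanning tree $\calT$, made of the spine and a \emph{side tree} $\calT_j$ rooted at each $g_j$. Our results hold for all such choices. Put $\pi_y=j$ for $y\in\calT_j$. Let $R_j\in[0,\infty]$ be the effective resistance in $\calT_j$ between $g_j$ and the observers in $\calT_j$, with unit resistances on the edges.

Orient $\calT$ away from $s$, and let $\calV_e$ be the set of observers beyond the edge $e$. The Gromov matrix $\Lambda$ of \cite{TJT} has as its $(u,v)$ entry the number of edges shared by the tree paths from $s$ to $u$ and to $v$. Thus $w^\top\Lambda w=\sum_e w(\calV_e)^2$ for $w\in\mathbb R^{\calV}$. Define
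\begin{equation}\label{eq:I}
I=I(s,s')=\max\Big\{2\sum_{v\in\calV}w_v\pi_v-w^\top\Lambda w:\ \sum_{v\in\calV}w_v=0\Big\}.
\end{equation}
If the network were $\calT$ with $\mathcal N(\mu,\sigma^2)$ delays, the data would have two Gaussian laws with the same covariance and squared Mahalanobis distance $4\mu^2I/\sigma^2$. The likelihood ratio test would threshold $\sum_vw_vt_v$, with $w$ the maximizer.

Let $h_y$ be the law of the first observer visited by a simple random walk on $\calT$ started at $y$. Put $\varphi(y)=\sum_vh_y(v)\pi_v$.

\begin{Lemma}\label{lem:w}
Let $w=h_{s'}-h_s$ and $\theta_e=w(\calV_e)$.
\begin{enumerate}[(i)]
\item The vector $w$ attains \eqref{eq:I}, $\theta_e$ is the increment of $\varphi$ along $e$, and $I=\sum_{e\in\calT}\theta_e^2=\sum_{e\in\mathrm{spine}}\theta_e$.
\item We have $\sum_v|w_v|\le2$, the sign of $w$ is constant on each side tree, and $0\le\theta_e\le1$ on the spine.
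\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
(i) Let $\calE$ be the Dirichlet form of $\calT$. For a function $f$ on the nodes, let $\tilde f(y)=\sum_vh_y(v)f(v)$. A function that vanishes on $\calV$ is $\calE$-orthogonal to every function harmonic off $\calV$. Hence
\[
\calE(\varphi,f)=\calE(\varphi,\tilde f)=\calE(\pi,\tilde f)=\tilde f(s')-\tilde f(s)=\sum_vw_vf(v).
\]
Taking $f$ to be the indicator of the nodes beyond $e$ identifies $\theta_e$. Taking $f=\varphi$ gives $\sum_e\theta_e^2=\sum_vw_v\pi_v=\sum_{\rm spine}\theta_e$. For any $u$ with zero sum, the objective in \eqref{eq:I} is $\sum_e(2u(\calV_e)\theta_e-u(\calV_e)^2)\le\sum_e\theta_e^2$, with equality at $u=w$.

(ii) A walk from $s$ or $s'$ reaches $\calT_j$ only through $g_j$. So on $\calT_j$ both $h_s$ and $h_{s'}$ are multiples of $h_{g_j}$. For $e=(g_{j-1},g_j)$, the Markov property at $g_j$ gives $h_s(\calV_e)\le h_{g_j}(\calV_e)\le h_{s'}(\calV_e)$. The remaining claims hold because $h_s$ and $h_{s'}$ are probability vectors.
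\end{IEEEproof}

\section{Fastest Paths in Hyperbolic Networks}\label{sec:paths}

\subsection{Preliminaries}

We use two standard facts \cite{Vai}. There is $\kappa\ge\max\{1,\delta\}$, depending only on $\delta$, such that each side of a geodesic quadrilateral lies within $\kappa$ of the union of the other three, and
\begin{equation}\label{eq:std}
d(z,[a,b])\le(a,b)_z+\kappa .
\end{equation}
If $a$ is on the spine and $y\in\calT_j$, then \eqref{eq:std} gives $(a,y)_{g_j}=|y|-(a,g_j)_y\le\kappa$. Therefore
\begin{equation}\label{eq:tree}
\text{the path in $\calT$ from $a$ to $y$ has length at most }d(a,y)+2\kappa ,
\end{equation}
and $(a,y)_z\le\kappa$ for every node $z$ of that path.

Fix $\varepsilon>0$ with $e^{2\varepsilon\delta}\le2$. We recall the chain inequality
\begin{equation}\label{eq:chain}
e^{-\varepsilon(x_0,x_n)_y}\le2\sum_{i=1}^ne^{-\varepsilon(x_{i-1},x_i)_y}.
\end{equation}
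To see it, call the sum $\Sigma$, and choose a link such that the terms before it, and those after it, each add up to at most $\Sigma/2$. Apply induction to these two parts and use hyperbolicity twice.

Let $\nu(t)=30(t-2)^2(3-t)^2$ on $[2,3]$, and fix $\eta>0$ with $p\ge2\eta\nu$. We generate the delays by \emph{marking} each directed edge independently with probability $\eta$. Marked edges get the density $\nu$, and the others get $(p-\eta\nu)/(1-\eta)$. Put $\bar\tau_e=3$ if $e$ is marked and $\bar\tau_e=\tau_e$ otherwise.

\begin{Definition}
Let $K\ge5$ and $r\ge1$ be integers. A node $z$ is \emph{$r$-regular} if the following holds for all $k\ge r$. Every self-avoiding path that starts in $B(z,k)$ and has at most $k$ edges has $\bar\tau$-weight at most $Kk$, and if it has exactly $k$ edges, at least half of them have $\bar\tau_e\ge1/K$.

The node is \emph{$r$-tame} if, for all $k\ge r$, we have $T(x,y)\le4Kk$ for $x,y\in B(z,k)$, and every self-avoiding path with $k$ edges that starts in $B(z,k)$ has weight at least $k/(4K)$.
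\end{Definition}

At most $(\Delta+1)^{2k}$ paths are involved at scale $k$. By Chernoff bounds, we can fix $K$ so that the regularity condition at scale $k$ fails with probability at most $e^{-6k}$, even if any of the $\bar\tau_e$ are replaced by values in $[1,5]$. Then
\begin{equation}\label{eq:reg}
\Prob(z\text{ is not $r$-regular})\le e^{-5r}.
\end{equation}
An $r$-regular node is $r$-tame, with a factor of two to spare, whatever values in $[2,3]$ the marked delays take. If $z$ is $r$-tame and $k\ge r$, then
\begin{equation}\label{eq:len}
\text{a fastest path between two nodes of $B(z,k)$ has at most $16K^2k$ edges.}
\end{equation}
These facts and the Poincar\'e inequality give, without hyperbolicity,
\begin{equation}\label{eq:basic}
m(a,b)\ge c\,d(a,b),\qquad \Var T(a,b)\le C\,d(a,b).
\end{equation}

\begin{Lemma}\label{lem:morse}
Suppose that $z$ is $r$-tame.
\begin{enumerate}[(i)]
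\item For all $a,b,y$, every fastest path from $a$ to $b$ passes within $2(a,b)_y+C\log(r+d(y,z)+1)$ of $y$.
\item If $(a,b)_z\le\kappa$, then $T(a,z)+T(z,b)\le T(a,b)+Cr$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
(i) We may assume $a\neq b$. Let $\ell$ be the distance from $y$ to the path. Applying \eqref{eq:len} to the first and last visits to $B(y,k)$ shows that the path has at most $C(k+d(y,z)+r)$ nodes in this ball. By \eqref{eq:chain},
\[
e^{-\varepsilon(a,b)_y}\le C\sum_{k\ge\ell}(k+d(y,z)+r)e^{-\varepsilon k}\le C(d(y,z)+r)e^{-\varepsilon\ell/2}.
\]
(ii) By (i), the path contains a node $x\in B(z,Cr)$, and $T(x,z)+T(z,x)\le Cr$.
\end{IEEEproof}

Taking expectations in (ii) and using \eqref{eq:reg}, we obtain
\begin{equation}\label{eq:add}
|m(a,z)+m(z,b)-m(a,b)|\le C\qquad\text{whenever }(a,b)_z\le\kappa .
\end{equation}

\subsection{Gates}

Let $k_0\ge\delta$ be a large integer constant, fixed in the next proof, and let $M=20k_0$.

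\begin{Definition}
A geodesic $z_{-M},\dots,z_M$ is a \emph{gate}, with \emph{center} $z_0$ and \emph{central edge} $z_0\to z_1$, if $z_0$ is $1$-regular and the directed edges inside $B(z_0,M)$ satisfy the following. The central edge is the only marked one, the edges $z_i\to z_{i+1}$ have delays in $[2,3]$, and all others have delays in $[4,5]$. A pair $(a,b)$ \emph{crosses} the gate if $d(a,z_{-M})+2M+d(z_M,b)\le d(a,b)+2\kappa$.
\end{Definition}

Being a gate does not depend on the values of the marked delays. Gates with different central edges have centers at distance at least $M$.

\begin{Lemma}\label{lem:gate}
\begin{enumerate}[(i)]
\item If $(a,b)$ crosses a gate, every fastest path from $a$ to $b$ uses its central edge.
\item If a fastest path from $a$ to $b$ visits the center $z_0$ of a gate, then $(a,b)_{z_0}<k_0$.
\item A given geodesic with $r$ edges contains at least $cr$ gates with probability at least $1-Ce^{-c\sqrt r}$.
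\end{enumerate}
Claims (i) and (ii) remain true after any change of the delays that preserves the interval conditions and keeps $z_0$ $1$-tame.
\end{Lemma}
\begin{IEEEproof}
Write $k=k_0$, and call the edges $z_i\to z_{i+1}$ light.

(i) Crossing implies $(a,b)_{z_i}\le\kappa$ and $(z_i,b)_{z_{i'}}\le\kappa$ for $i<i'$. Apply Lemma~\ref{lem:morse}(i) four times, each time to the remaining part of the path. The path visits, in this order, nodes $x_1,x_2,x_3,x_4$ within $\lambda=C\log k$ of $z_{-2k},z_{-k},z_k,z_{2k}$ respectively. Here $C$ does not depend on $k$, and we fix $k$ so that $\lambda\le k/100$.

The part from $x_1$ to $x_2$ has weight at most $3k+10\lambda\le3.1k$. Delays in the ball are at least $2$, so this part stays in the ball and has at most $1.55k$ edges. It has at least $0.98k$ edges, so one of them is light. It therefore visits some $z_i$ with $|i+2k|\le1.56k$. Likewise, the part from $x_3$ to $x_4$ visits some $z_{i'}$ with $|i'-2k|\le1.56k$. The part from $z_i$ to $z_{i'}$ has weight less than $22k$, so it too stays in the ball.

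If this last part avoided the central edge, it would go from some $z_l$ with $l\le0$ to some $z_{l'}$ with $l'\ge1$ without using a light edge. That costs at least $4(l'-l)$, while the light edges cost at most $3(l'-l)$, a contradiction.

(ii) Suppose $(a,b)_{z_0}\ge k$, and let $y\in[z_0,a]$ be at distance $k$ from $z_0$. Then $(a,z_0)_y=0$, and hyperbolicity gives $(z_0,b)_y=k-(y,b)_{z_0}\le\delta$. By Lemma~\ref{lem:morse}(i), the path visits $B(y,\lambda)$ both before and after $z_0$. Between these visits it has weight at least $2(k-\lambda)$, whereas a direct connection costs at most $10\lambda$. This is a contradiction.

(iii) We may assume that $r$ is large. Let $n=\lceil\sqrt r\rceil$. Call a segment a pre-gate if it satisfies the definition with regularity required only at scales up to $n$. This event has probability at least $c$: the conditions inside the ball involve boundedly many edges, and \eqref{eq:reg} holds conditionally on them. It depends only on edges within distance $2n$ of the center. Split the possible centers into residue classes modulo $5n$. Within each class the events are independent, so Hoeffding's inequality gives $cr$ pre-gates in total, except with probability $Ce^{-c\sqrt r}$. By \eqref{eq:reg}, all of them are gates, except with probability $re^{-5n}$.
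\end{IEEEproof}

\section{Distinguishing Two Sources}\label{sec:test}

\subsection{The Linear Test}

With $w$ as in Lemma~\ref{lem:w}, let $W=\sum_vw_vt_v$. The \emph{linear test} chooses the candidate under which the mean of $W$ is closer to the observed value.

\begin{Theorem}\label{thm:upper}
For every observer set, the two error probabilities of the linear test add up to at most $C\exp(-cI^{1/8})$.
\end{Theorem}
\begin{IEEEproof}
\emph{Step 1: The means.} Put $\Psi(j)=m(s,g_j)-m(s',g_j)$. By \eqref{eq:tree} and \eqref{eq:add}, $m(s,v)-m(s',v)$ is within $C$ of $\Psi(\pi_v)$. By \eqref{eq:basic} and \eqref{eq:add}, $\Psi(k)-\Psi(j)\ge c(k-j)-C$ for $j\le k$. So $\Psi$ is within $C$ of the function $k\mapsto\max_{j\le k}\{\Psi(j)+c(k-j)\}$, whose increments are at least $c$. Summation by parts and Lemma~\ref{lem:w} give
\begin{equation}\label{eq:gap}
\E_sW-\E_{s'}W\ge c\sum_{e\in\rm spine}\theta_e-C=cI-C .
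\end{equation}

\emph{Step 2: The gradient.} By symmetry, it suffices to bound the fluctuations when the source is $s$. Let $\gamma_y$ be the indicator vector of the almost surely unique fastest path from $s$ to $y$, so that $\nabla W=\sum_vw_v\gamma_v$. For $y\ne s$ with parent $y^-$ in $\calT$, put $\zeta_y=\gamma_y-\gamma_{y^-}$ and $\theta_y=\theta_{(y^-,y)}$. Then $\nabla W=\sum_y\theta_y\zeta_y$.

Fix a geodesic from $s$ to $y$. Let $\rho_y$ be the least $r$ such that $y$ is $r$-regular and either $d(s,y)\le r$ or the last $r$ edges of this geodesic contain a gate. Then $\Prob(\rho_y>r)\le Ce^{-c\sqrt r}$. Both $(s,y)$ and $(s,y^-)$ cross such a gate, so the two fastest paths agree up to its center. By \eqref{eq:len}, $\zeta_y$ has at most $C\rho_y$ nonzero entries, all within distance $C\rho_y$ of $y$. The Cauchy--Schwarz inequality then gives, for $q\ge2$,
\begin{equation}\label{eq:zeta}
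\|\langle\zeta_y,\zeta_{y'}\rangle\|_q\le Cq^2\exp\big(-c\sqrt{d(y,y')}/q\big).
\end{equation}
Write $\nabla W=X_1+X_2$, where $X_1$ collects the terms on the spine. Summing \eqref{eq:zeta} along the spine gives $\||X_1|^2\|_q\le Cq^4I$.

For an observer $u$, let $u_k$ be its ancestor of depth $k$ in its side tree. Then $X_2=\sum_uw_u\sum_{k=1}^{|u|}\zeta_{u_k}$. Let $n(u,v)$ be the number of pairs $k,l\ge1$ with $d(u_k,v_l)\le\kappa$. We claim that
\begin{equation}\label{eq:div}
d(u_k,v_l)\ge\max\{|k-l|,\ k-n(u,v)-C\}.
\end{equation}
The first bound holds because depth is $1$-Lipschitz. For the second, consider the quadrilateral $u_0,u_k,v_l,v_0$ with one side on the spine. If $\kappa<i<k-d(u_k,v_l)-\kappa$, then $u_i$ is farther than $\kappa$ from the spine and from $[u_k,v_l]$. It is therefore within $\kappa$ of some $v_{i'}$ with $i'\ge1$. This proves \eqref{eq:div}.

Since $w$ has constant sign on each side tree and the degrees are bounded,
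\[
\sum_{u,v}|w_u||w_v|\,n(u,v)=\sum_{\substack{|y|,|y'|\ge1\\ d(y,y')\le\kappa}}|\theta_y||\theta_{y'}|\le CI .
\]
By \eqref{eq:zeta} and \eqref{eq:div}, $\||X_2|^2\|_q\le Cq^4\sum_{u,v}|w_u||w_v|(n(u,v)+q^2)\le Cq^6(I+1)$.

\emph{Step 3: Concentration.} Let $W_0$ be $W$ minus a median. Apply the Poincar\'e inequality to $\operatorname{sgn}(W_0)|W_0|^{q/2}$, which has median zero, and then H\"older's inequality. This gives $\|W_0\|_q\le Cq\||\nabla W|\|_q$. Hence $\|W-\E W\|_q\le Cq^4\sqrt{I+1}$. The theorem follows from \eqref{eq:gap} and Markov's inequality with $q=cI^{1/8}$.
\end{IEEEproof}

The weights $w$ do not depend on $p$, and they are found by solving linear equations on a tree. The proof also shows that each of the two means may be replaced by the value of $W$ in one independent cascade, simulated or historical, from the corresponding candidate. The whole test then takes nearly linear time.

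\subsection{No Other Test Succeeds}

\begin{Theorem}\label{thm:lower}
For every $A\ge1$ there is $\psi(A)>0$, depending only on $A,\Delta,\delta,p$, with the following property. If $I(s,s')\le A$ and at most one observer lies on the spine, then $\Err(s,s')\ge\psi(A)$.
\end{Theorem}
\begin{IEEEproof}
We find a spine node $o$ such that, for every event $\calA$ of the data,
\begin{equation}\label{eq:dom}
P_o(\calA)\ge1/2\quad\Longrightarrow\quad P_s(\calA)\ge\psi(A)\ \text{ and }\ P_{s'}(\calA)\ge\psi(A).
\end{equation}
The theorem follows, since \eqref{eq:dom} applies to any event or to its complement.

\emph{Step 1: The node $o$.} The function $j\mapsto\varphi(g_j)-j$ is nonnegative at $0$, is nonpositive at $D$, and has increments in $[-1,0]$. Choose $o=g_{j_0}$ with $|\varphi(o)-j_0|\le1$. If the spine contains an observer, we choose that node. By Lemma~\ref{lem:w}, $|\varphi(g_j)-\varphi(o)|\le\sqrt{A|j-j_0|}$. Thus $|\varphi(g_j)-j|\ge|j-j_0|/2$ when $|j-j_0|\ge16A$. The function $\varphi$ equals $j$ at the observers of $\calT_j$, so its energy on $\calT_j$ is at least $(\varphi(g_j)-j)^2/R_j$.

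We prove \eqref{eq:dom} for $s$, the case of $s'$ being the same. Renumber the spine and the side trees so that $o=g_0$ and $s$ has a nonnegative index. We have shown that
\begin{equation}\label{eq:R}
\sum_{j\ge16A}j^2/R_j\le4A .
\end{equation}

Let $J=\lceil C_1A^2\rceil$ with $C_1$ a large constant, and let $L=100K^2J$. Let $U$ consist of the spine nodes between $o$ and $s$, inclusive, that are within distance $L$ of $o$. A directed edge with its tail in $U$ is a \emph{wire edge} if its head is in $U$, and an \emph{exit edge} otherwise. We assume that $s\notin U$. If $s\in U$, the same proof applies with all references to gates and to $g_L$ removed, because every path from $s$ then meets $U$.

\emph{Step 2: A typical configuration.} Sample a reference configuration of marks and delays. Resample its wire and exit edges to obtain a configuration $\tau$, which has the true law. A gate of the reference configuration is \emph{active} if it is a descending path in some $\calT_j$ with $j>J$ and $R_j<\infty$, and all its nodes have depth at least $R_j/8$. Its central edge is then also called active. By \eqref{eq:R}, active gates have depth at least $J^2/(32A)$. This exceeds any prescribed constant multiple of $L$ if $C_1$ is large.

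In each such $\calT_j$, apply a unit voltage between $g_j$ and the observers. Let $\iota(y)$ be the current that enters $y$ from its parent. The currents are nonnegative and nonincreasing along descending paths, and they add up to $1$ along the path to any observer. Their sum at any one depth is at most $1/R_j$, and $\sum_y\iota(y)^2=1/R_j$. Call $y\in\calT_j$ \emph{heavy} if $|y|\ge R_j/4$ and $\iota(y)\ge|y|^{-2}$. Each side tree has at most $k^2$ heavy nodes of depth $k$.

Let $\calG$ be the event that
\begin{enumerate}[(a)]
\item $o$ and $g_L$ are $1$-regular in $\tau$;
\item every wire and exit edge has delay at least $\alpha$ in $\tau$;
\item the side tree path to each heavy node $y$ contains at least $c_1|y|$ active gates.
\end{enumerate}
Apply Lemma~\ref{lem:gate}(iii) to the lower half of each path in (c). For a suitable constant $c_1>0$, (c) fails with probability at most
\[
\sum_{j>J}\ \sum_{k\ge R_j/4}Ck^2e^{-c\sqrt k}\le\sum_{j>J}C/R_j\le CA/J^2 .
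\]
Taking $C_1$ large and then $\alpha=\alpha(A)\in(0,1)$ small gives $\Prob(\calG)\ge0.9$.

On $\calG$, every observer $v\in\calT_j$ with $j>J$ satisfies
\begin{equation}\label{eq:budget}
\sum_z\iota(z)\ge c_1/2,
\end{equation}
where $z$ runs over the centers of the active gates contained in the side tree path to $v$. Indeed, on this path the nodes of depth less than $R_j/4$ carry total current at most $1/4$, and so do the other nodes that are not heavy. The heavy nodes therefore carry at least $1/2$. For $\lambda>0$, let $k(\lambda)$ be the largest depth of a heavy node on the path with $\iota>\lambda$, or $0$ if there is none. At most $k(\lambda)$ heavy nodes on the path have $\iota>\lambda$. By (c) and monotonicity, at least $c_1k(\lambda)$ of the centers do. Integrating over $\lambda$ gives \eqref{eq:budget}.

\emph{Step 3: Changing the delays.} We work on $\calG$. First, give the wire edges fresh independent delays from $p$ conditioned on $(0,\alpha/L]$. For $y\in U$, let $f(y)$ be the $\tau$-time from $o$ to $y$ with the active edges deleted. Let $b(y)$ be the time from $s$ to $y$ with the new wire delays, and with the active and exit edges deleted. Put
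\[
Y(y)=f(y)-b(y)+b(o).
\]
We have $|b(y)-b(o)|\le\alpha$, and $\alpha\le f(y)\le KL$ for $y\neq o$. Hence $Y(o)=0$ and $0\le Y(y)\le CL$. Add $a_e=Y(y)$ to the delay of every exit edge $e$ with tail $y$. Call the result $\tau^\#$. Its exit delays lie in $[\alpha,CL]$ and do not depend on the active delays.

Next, process the active edges in order of increasing depth. For an active edge $e$ with tail $z\in\calT_j$, delete temporarily all active edges whose tails have depth at least $|z|$. Let $Y(z)$ be the $\tau$-time from $o$ to $z$, minus the time from $s$ to $z$ in the current configuration, plus $b(o)$. Add to the delay of $e$ the amount
\[
a_e=\min\{\max(Y(z),0),\hat a_e\},\qquad \hat a_e=\beta j\,\iota(z),
\]
where the constant $\beta$ is fixed in Step 5. Call the final configuration $\tau'$, and put $a_e=0$ on all other edges off the wire. By \eqref{eq:R},
\begin{equation}\label{eq:shift}
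\sum_{e\ \rm active}\hat a_e^2\le4\beta^2A,\qquad\max_e\hat a_e\le4\beta A/J .
\end{equation}
Write $T$ and $T'$ for passage times under $\tau$ and $\tau'$. In Steps 4 and 5 we assume that all active delays of $\tau'$ lie in $[2,3]$.

\emph{Step 4: The deletions have no effect.} The center $z$ of an active gate is $1$-tame for both $\tau$ and $\tau'$. At scales $k<|z|/2$, the paths in the definition of regularity avoid $U$. At larger scales, a self-avoiding path has at most $L+1\le k/4$ wire or exit edges, which gives the lower bound on its weight. Also, the part of any path from its first to its last wire or exit edge can be replaced by a path of weight at most $CL\le2Kk$. For $\tau$ this follows from (a), and for $\tau'$ we use the wire and at most one exit edge. This gives the upper bound on passage times. So Lemma~\ref{lem:gate}(i) and (ii) apply to both configurations.

Suppose that a fastest path from a spine node $x$ to a node $y\in\calT_j$ visits $z$. Then $(x,y)_z<k_0$, so $\min\{(x,g_j)_z,(g_j,y)_z\}<k_0+\delta$. By \eqref{eq:std}, $(x,g_j)_z\ge|z|-\kappa$, which is large. Hence $(g_j,y)_z<k_0+\delta$, and
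\[
|z|\le d(g_j,z)<|y|-d(z,y)+2(k_0+\delta).
\]
It follows that $y$ is not on the spine. If $y$ is the center of another active gate, then $d(z,y)\ge M$, so $|z|<|y|$. The deletions of active edges in Step 3 therefore changed none of the times computed there.

Nor do exit edges help to reach $U$ from $s$ under $\tau'$. A path without active edges has, at the end of its first exit edge, weight at least $b(o)+\alpha\ge\max_Ub$. Thus $b(y)=T'(s,y)$ on $U$, and the values $Y$ of Step 3 agree with
\[
Y(y)=T(o,y)-T'(s,y)+T'(s,o).
\]
We use this formula to define $Y$ at every node.

\emph{Step 5: $Y$ vanishes at every observer.} First, $Y\ge0$ everywhere. This holds on $U$. For any other node, follow a $\tau$-fastest path from $o$ after its last visit to $U$. Each edge $e=(x\to y)$ on it satisfies $Y(y)\ge Y(x)-a_e$, and $Y(x)\ge0$ implies $a_e\le Y(x)$.

In the other direction, each edge $e=(x\to y)$ off the wire on a $\tau'$-fastest path from $s$ satisfies
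\begin{equation}\label{eq:drop}
Y(y)\le Y(x)-a_e .
\end{equation}
If such a path meets $U$ and ends at $y\notin U$, its last exit edge brings $Y$ down to zero, so $Y(y)=0$. Suppose instead that it avoids $U$ and ends at $y\in\calT_j$. Its delays have only increased, so $T'(s,y)\ge T(s,y)$. Also $T'(s,o)\le T(s,g_L)+1$: follow a $\tau$-fastest path from $s$ to $g_L$, which has no active edge, until it meets $U$, and then use the wire. Thus
\begin{equation}\label{eq:lead}
Y(y)\le T(o,y)+T(s,g_L)-T(s,y)+1 .
\end{equation}

If $j\le J$, the tree path from $s$ to $y$ passes through $g_L$ and then $g_J$. By \eqref{eq:tree} and Lemma~\ref{lem:morse}, $T(s,g_L)-T(s,y)\le C-T(g_L,y)$, and a $\tau$-fastest path from $g_L$ to $y$ visits some $x\in B(o,2J)$. So \eqref{eq:lead} gives
\[
Y(y)\le T(o,x)-T(g_L,x)+C\le8KJ-\frac{L-2J}{4K}+C\le0 .
\]
If $j>J$, a $\tau$-fastest path from $s$ to $y$ visits some $x\in B(o,2j)$, for the same reason. So \eqref{eq:lead} gives
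\[
Y(y)\le T(o,x)+T(x,g_L)+1\le C_2j,
\]
where $C_2$ depends only on $K$. We fix $\beta=2C_2/c_1$.

The only possible observer in $U$ is $o$, where $Y=0$. It remains to treat an observer $v\in\calT_j$ with $j>J$ whose $\tau'$-fastest path avoids $U$. By \eqref{eq:tree} and Lemma~\ref{lem:gate}(i), this path uses the central edge of every gate counted in \eqref{eq:budget}. At the tail of the first of these edges, $Y\le C_2j$. By \eqref{eq:drop}, $Y$ never increases along the path, and each of these edges lowers it by at least $\hat a_e$ or brings it to zero. Their values $\hat a_e$ add up to at least $C_2j$, so $Y(v)=0$.

We conclude that \emph{the source $s$ with delays $\tau'$ produces exactly the same data as the source $o$ with delays $\tau$.}

\emph{Step 6: The cost of the changes.} Condition on everything except the active delays, and assume $\calG$, which does not depend on them. The active delays are then independent with density $\nu$. Each $a_e$ is a function of the earlier ones, so the map $(\tau_e)\mapsto(\tau_e+a_e)$ is injective and preserves Lebesgue measure.

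Let $r_e$ be the distance from $\tau_e$ to $\{2,3\}$. Then $\E r_e^{-2}\le C$ and $\Prob(r_e\le2\hat a_e)\le C\hat a_e^3$. By \eqref{eq:shift}, we have $r_e>2\hat a_e$ for all active $e$, except with probability $CA^2/J\le0.05$. In that case the shifted delays lie in $[2,3]$, and Taylor's formula gives
\[
\sum_e\log\frac{\nu(\tau_e+a_e)}{\nu(\tau_e)}\ge\sum_ea_e(\log\nu)'(\tau_e)-C\sum_e\frac{\hat a_e^2}{r_e^2}.
\]
The first sum on the right is a martingale with mean zero and variance at most $CA$. The second has mean at most $CA$. So with conditional probability at least $0.9$, the shifted delays lie in $[2,3]$ and the left side is at least $-CA$. If $P_o(\calA)\ge1/2$, Step 5 and a change of variables now give
\begin{equation}\label{eq:sharp}
\Prob(\calG\text{ holds and the source $s$ with delays $\tau^\#$ gives data in }\calA)\ge0.3\,e^{-CA}.
\end{equation}

Finally, we compare $\tau^\#$ with the true law. The new wire delays have density at most $\Prob(\tau_e\le\alpha/L)^{-2L}$ relative to their true law. Condition on them, on the wire delays of $\tau$ and on the reference configuration. Then $b$ is fixed. The value $f(y)$ depends only on the exit edges of nodes of $U$ that are reached before $y$. So for each order in which $U$ is reached, the map from old to new exit delays is triangular with unit diagonal. With $n\le\Delta(L+1)$ exit edges, the new exit delays therefore have joint density at most $(L+1)!\,(\sup p)^n$. On $\calG$ they lie in $[\alpha,CL]$, where $p$ is bounded below.

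Hence the law of $\tau^\#$, restricted to $\calG$, is at most $H$ times the true law, with $H$ depending only on $A,\Delta,\delta,p$. By \eqref{eq:sharp}, $P_s(\calA)\ge0.3e^{-CA}/H$. This proves \eqref{eq:dom}.
\end{IEEEproof}

\subsection{Hyperbolicity Is Necessary}\label{sec:nec}

\begin{Theorem}\label{thm:nec}
Consider a family of finite connected graphs with degrees at most $\Delta$ that are not $\delta$-hyperbolic for any common $\delta$. Then the family has instances with two observers, only one of them on the spine, for which $I=0$ and $\Err$ is arbitrarily small.
\end{Theorem}
\begin{IEEEproof}
Suppose that $\Err\ge\psi_0>0$ for all such instances with $I=0$. In this proof, constants depend only on $\Delta,p,\psi_0$.

Let $z$ be a nearest node to $v$ on a geodesic $[a,z]$, with $a,v\ne z$. Take the candidates $a,z$ and the observers $z,v$, and choose $\calT$ so that $v$ lies in the side tree of $z$. Then $\pi$ is constant on $\calV$, so $I=0$. The difference $t_v-t_z$ has mean $m(a,v)-m(a,z)$ under one candidate and $m(z,v)$ under the other. By \eqref{eq:basic} and Chebyshev's inequality,
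\begin{equation}\label{eq:proj}
m(a,z)+m(z,v)\le m(a,v)+C\sqrt{d(a,z)+d(z,v)} .
\end{equation}
This also holds trivially if $a=z$ or $v=z$.

Consider a geodesic triangle $a,a',b$ with perimeter $\ell$, and a node $v\in[a,a']$. Let $z$ be a nearest node to $b$ on $[a,a']$. By symmetry, assume that $v$ lies between $a$ and $z$. Let $y$ be a nearest node to $v$ on $[a,b]$. Four applications of \eqref{eq:proj} give
\begin{align*}
m(a,b)+2m(y,v)&\le m(a,y)+m(y,v)+m(b,y)+m(y,v)\\
&\le m(a,v)+m(v,b)+C\sqrt\ell\\
&\le m(a,v)+m(v,z)+m(z,b)+C\sqrt\ell\ \le\ m(a,b)+C\sqrt\ell .
\end{align*}
By \eqref{eq:basic}, each side of the triangle lies within $C\sqrt\ell$ of the union of the other two. Repeated bisection shows that a geodesic joining the ends of any path of length $\ell$ lies within $C\sqrt\ell$ of that path.

Now take a cycle of length $\ell$ along which distances are at most $18$ times the distances in the graph. Split it into two halves at nodes $a,b$. A middle node of $[a,b]$ is within $C\sqrt\ell$ of both halves, and hence within $C\sqrt\ell$ of $a$ or $b$. Since $d(a,b)\ge\lfloor\ell/2\rfloor/18$, the length $\ell$ is bounded.

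Hume and Mackay \cite[Proposition 5.1]{HM} proved that a connected graph is hyperbolic if and only if such cycles have bounded length. Apply this to the graph formed by joining the members of the family, of which there are countably many up to isomorphism, in a chain by bridges. We obtain a common $\delta$, a contradiction.
\end{IEEEproof}

\section{Source Estimation}\label{sec:est}

\subsection{Ranking and Error Distance}

Estimators are evaluated in \cite{TJT} by the rank of the true source and by the error distance. We consider both. Let $\calS$ be a set of $N$ candidates. Fix a tree for each pair of candidates, and assume that each spine contains at most one observer. Run the linear test on every pair. The \emph{tournament ranking} orders the candidates by the number of tests that they lose.

\begin{Corollary}\label{cor:rank}
Consider a sequence of instances with common $\Delta,\delta,p$, with $N\to\infty$, and with the source uniform on $\calS$. The following are equivalent.
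\begin{enumerate}[(i)]
\item Some ranking rule gives the source expected rank $o(N)$.
\item For every $A$, only $o(N^2)$ pairs of candidates have $I\le A$.
\item The tournament ranking gives the source expected rank $o(N)$.
\end{enumerate}
\end{Corollary}
\begin{IEEEproof}
Any ranking defines a test for each pair. So the expected number of candidates ranked above the source is at least $N^{-1}\sum_{\{s,s'\}}\Err(s,s')$, and (i) implies (ii) by Theorem~\ref{thm:lower}. In a tournament, at most $2k+1$ players lose $k$ or fewer games. Under (ii), the source loses $o(N)$ tests in expectation by Theorem~\ref{thm:upper}, which gives (iii). Clearly (iii) implies (i).
\end{IEEEproof}

Let $r(A)$ be the largest distance between two candidates with $I\le A$, or $0$ if there are none. Following Birg\'e \cite{Bir}, let $\hat s$ be a candidate that minimizes the largest distance to a candidate that beats it.

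\begin{Corollary}
For every source $s\in\calS$ and $\epsilon\in(0,1/2)$, we have $d(\hat s,s)\le r(C\log^8(N/\epsilon))$ with probability at least $1-\epsilon$. For every $A\ge1$ and every estimator, there is a source in $\calS$ for which the error distance is at least $r(A)/2$ with probability at least $\psi(A)/2$.
\end{Corollary}
\begin{IEEEproof}
Let $r=r(C\log^8(N/\epsilon))$. By Theorem~\ref{thm:upper} and a union bound, with probability at least $1-\epsilon$ the source beats every candidate farther than $r$ from it. The minimized quantity is then at most $r$ at $s$, and exceeds $r$ at each such candidate. For the second claim, take a pair attaining $r(A)$, and apply Theorem~\ref{thm:lower} to the test that picks the member nearer to the estimate.
\end{IEEEproof}

\subsection{Discussion}

\emph{Remote observers.} By Lemma~\ref{lem:w}, $I$ is the least Dirichlet energy of an extension of $\pi$ from $\calV$ to $\calT$. If there are $n$ observers, all at distance at least $\ell$ from the spine, linear interpolation gives $I\le nD^2/(4\ell)$. Sources at distance $O(\sqrt{\ell/n})$ then cannot be separated with vanishing error by any method. In the other direction, $I\ge(j-k)^2/(R_j+R_k+|j-k|)$ for all $j\neq k$. So if a side tree near each end of the spine has bounded resistance, a bounded separation suffices for any prescribed error, however distant the observers are.

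\emph{The choice of tree.} A BFS tree grown from one candidate can give the wrong answer. On the ladder $\{0,\dots,D\}\times\{0,1\}$, let $s=(0,0)$, $s'=(D,0)$ and $\calV=\{(D,0),(D,1)\}$. The two rails and the first rung form a BFS tree from $s$, for which \eqref{eq:I} equals $D^2/(2D+1)$. Our tree gives $I=0$, and Theorem~\ref{thm:lower} shows that $\Err$ stays bounded away from zero.

\emph{Observers on the spine.} Some condition is needed in Theorem~\ref{thm:lower}. On a path, two adjacent observers between $s$ and $s'$ reveal the direction of travel exactly, although $I=1$. The exception is narrow, since two observers on the spine at distance $\ell$ force $I\ge\ell$. It disappears if each observer reports after an independent delay with density $p$, because this amounts to placing the observers at new leaves.

\section{Conclusion}\label{sec:conc}

On hyperbolic networks of bounded degree, the Gromov matrix of one spanning tree determines whether partial timestamps can separate two sources, and a linear statistic separates them whenever any test does. No other bounded degree family has this property for our tree. Our upper and lower bounds on the error do not match as functions of $I$, and the true rate remains open. We have also left open the corresponding criteria for unknown diffusion parameters and for several sources.

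\end{document}
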